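# The Price of Algorithmic Transparency: Sharp Bounds on the Value of Secrecy in a Hiring Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can a firm gain by keeping its hiring algorithm secret? We study a firm that cannot commit to a decision rule. It observes a costly, productive investment, along with correlational features that become useless once disclosed. Investment is continuous, talent rises stochastically with the ability to invest, and the average untrained applicant is unprofitable. We compare the best self-enforcing published rule with every opaque equilibrium that does not penalize talent. With linear or convex returns to investment, secrecy gains at most $(1-1/L)S$. Here $L$ bounds the likelihood ratios of the secret features, and $S$ is half the mean absolute talent left unexplained by investment costs. This bound is sharp. When $S=0$, we find the exact worst-case payoff ratio, over all populations and features, for every returns function. It equals one if and only if returns to scale are nondecreasing, and it never exceeds two. In the other direction, arbitrarily weak secret features can destroy almost all of the firm's payoff in every opaque equilibrium.

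## 1 Introduction

A firm that is asked to publish a screening algorithm has a standard reply. Much of the algorithm's accuracy comes from features that merely correlate with talent, and applicants would fake these features if they knew about them. A manager or regulator who hears this argument needs to know how large the loss can be.

Wang, Huang, Jasin and Singh (2020), henceforth WHJS, showed that there may be no loss at all. When disclosure destroys a correlational feature, applicants compete harder on a causal one, such as education. Their model has two types, two education levels and one binary correlational feature, and each regime is preferred in some parameter regions. This leaves open what determines the value of secrecy in general, and how large that value can be.

We answer these questions for general distributions of talent and cost, continuous investment, and any number of secret features. We keep the assumptions of WHJS that are least favorable to transparency: disclosure destroys all correlational information, and the published rule must be a best response to the behavior it induces. Unless stated otherwise, talent rises stochastically with the ability to invest, the average untrained applicant is unprofitable, and the secret algorithm does not penalize talent. The last property follows from standard likelihood-ratio conditions. Because the transparent firm announces its rule, we let it announce its best self-enforcing one. Our bounds need no equilibrium selection on the opaque side.

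Our first result is that, **with linear or convex returns to investment, the value of secrecy is at most the power of the secret features times the talent that investment costs leave unexplained**:

$$\Pi_O-\Pi_T\;\le\;\Big(1-\frac1L\Big)\cdot\frac12\,\mathbb E\big|\,\text{talent}-\mathbb E[\text{talent}\mid\text{cost}]\,\big| .$$

Here $\Pi_O$ and $\Pi_T$ are the opaque and transparent payoffs, and $L$ bounds the features' likelihood ratios. The bound is sharp. It holds for any returns function if the firm can be held to its published rule. So when cost determines talent, even very accurate secret features add nothing.

Our second result is that, **when cost determines talent, the worst-case ratio $\Pi_O/\Pi_T$ has an exact formula for every returns function**. Over all populations and features, it is $1$ precisely when returns to scale are nondecreasing, $5/4$ for square-root returns, and $2$ for logarithmic returns. For a given $L$, the largest ratio is exactly $2-1/L$.

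Our third result is that **the loss from secrecy has no such bound**. For every $L>1$, there is a market in which every opaque equilibrium gives the firm an arbitrarily small fraction of its transparent payoff.

Our fourth result is that **a factor of two survives with many causal features, arbitrary costs and arbitrary secret algorithms**. With finitely many causal profiles, a firm that adheres to a suitable published list earns at least half the opaque payoff, less an explicit misclassification term. The list is self-enforcing when that term vanishes and costs fall with talent.

The common idea is that a firm without commitment can use secret features only where it faces applicants whom it wants to reject. Their presence dissipates part of the gain. Investments that are accepted without scrutiny escape this loss, but they attract the applicants who most fear scrutiny, and a published rule can match their yield.

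Section 2 reviews earlier work, Section 3 sets up the model, Section 4 states the results, and Section 5 concludes. All proofs are in Appendix A.

## 2 Literature

Our closest predecessor is WHJS, from whom we take the two kinds of features and the solution concept. In their model cost determines talent. By Theorem 1, the advantage of opacity that they find in some regions disappears once education is continuous, with linear costs and returns. Their gains from transparency, in turn, depend on selecting the opaque equilibrium that agents prefer. Wherever those gains occur, their opaque case 2 or case 5 is also an equilibrium and pays the firm at least as much as transparency. Theorem 3 removes this dependence.

**Signaling Games:** The investment game descends from Spence (1973) and Weiss (1983). Daley and Green (2014) add exogenous grades, and Frankel and Kartik (2019) study signals that confound quality with gaming ability. It is known that better information can hurt an uncommitted decision maker (Crémer 1995, Weksler and Zik 2022, Si and Zhou 2026). Our contribution is to bound the possible gain and loss across distributions.

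**Strategic Classification:** Following Hardt et al. (2016), Ghalme et al. (2021) and Cohen et al. (2024) study users who know the classifier imperfectly. Akyol et al. (2016) define a price of transparency for strategic learning, and Björkegren et al. (2020) estimate one experimentally. Qian and Yu (2026) bound what a committed employer gains from manipulable reports. Dütting et al. (2026) prove a tight $4/3$ guarantee for transparency in submodular team contracts, where the principal discloses a state of the world. To our knowledge, no earlier work gives sharp distribution-free bounds on the value of secret features to a firm that lacks commitment.

**Screening:** One step of our proof splits the population into monotone paths and uses only downward incentive constraints on each. This device comes from Haghpanah and Hartline (2021) and Yang (2021). Writing a menu as a mixture of posted thresholds goes back to Myerson (1981) and Riley and Zeckhauser (1983). The new ingredients are the reweighting and selection bounds in Lemma 2 and the incentive inequality behind Theorem 2. That theorem resembles Roughgarden's (2003) routing result in that very small examples are the worst case.

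## 3 Model

There is a unit mass of agents. Each privately knows a type $(k,q)$, where $k\in(0,\bar k]$ is the agent's *reach* and $q$ is the agent's *talent*, net of the wage. Talent lies in a compact interval $J$. Each agent chooses an observable investment $x\ge0$ in the causal feature. All functions and strategies are Borel measurable.

Each agent also has correlational features $s$, drawn from a positive density $f(s\mid q)$ on an arbitrary space. Let $L\in[1,\infty]$ satisfy

$$f(s\mid q)\le L\,f(s\mid q')\quad\text{for all }s,q,q',$$

and call $\gamma=1-1/L$ the *power* of the features. A binary feature that matches a binary type with probability $\lambda$, as in WHJS, has $\gamma=(2\lambda-1)/\lambda$. Gaussian features have $\gamma=1$.

There are two scenarios.

- In the *opaque* scenario, agents can neither observe nor alter $s$. The firm hires with probability $p(x,s)$.
- In the *transparent* scenario, gaming makes $s$ uninformative. The firm hires with probability $p(x)$.

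Disclosing only some features leaves an opaque scenario with the remaining ones and the same bound $L$. Our upper bounds therefore cover this kind of partial disclosure too.

### 3.1 The Firm's Utility

Hiring an agent who has invested $x$ is worth $q+b(x)$. The *returns function* $b$ is continuous and strictly increasing, with $b(0)=0$. Let $X$ be the investment of a random agent and $V=q+b(X)$. The firm's payoff is $\mathbb E[V\,p(X,s)]$.

### 3.2 The Agents' Utility

The job is worth $1$, and investing $x$ costs $x/k$. Thus $k$ is the most that the agent would invest for a sure job. The probability of rejection is

$$r(x,q)=\int (1-p(x,s))f(s\mid q)\,ds .$$

An agent maximizes $1-r(x,q)-x/k$, or equivalently minimizes

$$x+k\,r(x,q). \tag{1}$$

In a (Nash) *equilibrium*, almost every agent minimizes (1), possibly by mixing, and $p$ maximizes the firm's payoff given the agents' strategy. Comparison with $x=0$ gives $X\le k$.

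### 3.3 Additional Assumptions

**Assumption 1.** $\mathbb E[q]\le0$.

The firm would not hire an untrained applicant at random. WHJS assume this too.

**Assumption 2.** $q=Q(k,u)$, where $u$ is uniform on $[0,1]$ and independent of $k$, and $Q:(0,\infty)\times[0,1]\to J$ is nondecreasing in both arguments. At every atom of the distribution of $k$, the function $Q(k,\cdot)$ is constant.

The first sentence says that talent is stochastically nondecreasing in reach. It allows both independence and perfect correlation. The second excludes knife-edge sorting by talent among a mass of exactly indifferent agents. It is vacuous when $k$ has a density.

Define

$$m(k)=\int_0^1Q(k,u)\,du,\qquad S=\mathbb E\big[(q-m(k))^+\big]=\tfrac12\,\mathbb E\,|q-m(k)| .$$

The function $m$ is nondecreasing. We call $S$ *unexplained talent*. It is zero exactly when cost determines talent. We abbreviate $m(k)$ to $m$ inside expectations and write $\mathbb E[Y;B]$ for $\mathbb E[Y\mathbf 1_B]$.

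## 4 Analysis

### 4.1 Opaque Scenario

An equilibrium is *monotone* if $r(x,q)$ is nonincreasing in $q$ for every $x$. This is what we mean by not penalizing talent. Under standard conditions the firm chooses such a rule on its own.

**Lemma 1.** *Suppose $s=(s_1,\dots,s_n)$ consists of real features that are independent given $q$, each with the monotone likelihood ratio property. Suppose that, when indifferent, the firm hires with a probability that does not depend on $s$. Then every equilibrium is monotone after the rule is changed on a set of investments that almost no agent makes.*

Fix an equilibrium with payoff $\Pi_O$, and write $r=r(X,q)$. Call $x$ *automatic* if $r(x,q)=0$. Since $f>0$, this does not depend on $q$. Let $A$ be the event that $X$ is automatic. All agents in $A$ make the same investment $x^*$, the cheapest automatic one.

Let $\bar r$ be the essential supremum of $r$ conditional on $X$. This is the highest rejection probability among agents who make the same investment. Define

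$$w=\begin{cases}1&\text{on }A,\\ 1-r/\bar r&\text{off }A.\end{cases}$$

**Lemma 2.** *In every opaque equilibrium:*

*(a) $\mathbb E[Vr\mid X]\le0$.*

*(b) $0\le w\le 1-r$, and $w\le\gamma$ off $A$. Moreover, $\mathbb E[V(1-r)\mid X]\le\mathbb E[Vw\mid X]$, so $\Pi_O\le\mathbb E[Vw]$.*

*(c) If the equilibrium is monotone, then $\mathbb E[(q-m)w]\le\gamma S$.*

Part (a) says that rejection must be credible. By part (b), wherever the firm rejects anyone, it collects at most a share $\gamma$ of the value of the profitable applicants. Part (c) rests on adverse selection: among agents of equal reach, the less talented ones pay for automatic acceptance.

### 4.2 Transparent Scenario

The *standard* $z$ is the rule "hire if and only if $x\ge z$." Define

$$\Pi(z)=\mathbb E[m+b(z);\,k\ge z],\qquad \Pi_T=\sup_{z\ge0}\Pi(z).$$

**Lemma 3.** *$\Pi_T$ is the largest equilibrium payoff in the transparent scenario, and a standard attains it. For every $z\ge0$,*

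$$\mathbb E\big[(m+b(z))^+;\,k\ge z\big]\le\Pi_T. \tag{2}$$

Publication may also allow outsiders to hold the firm to its rule. Let $\Pi_C\ge\Pi_T$ be the supremum of the firm's payoff over all rules $p(x)$ and all best responses that depend only on $k$. Here $p$ need not be a best response itself.

### 4.3 The Firm's Decision on Transparency

Secret features could help the firm in two ways. They could help it extract more investment, or they could identify talent that investment cannot reveal.

Under a monotone rule, an agent who imitates a less talented one passes the secret screen at least as often. The screen therefore makes shirking more attractive to strong applicants, and the first channel gives nothing that a binding published rule could not. Lemma 2(c) limits the second channel.

**Theorem 1.** *Under Assumptions 1 and 2, every monotone opaque equilibrium satisfies*

$$\Pi_O\le\Pi_C+\gamma S .$$

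*If $b$ is convex (in particular, linear), then*

$$\Pi_O\le\Pi_T+\gamma S .$$

*For every $b$ and every $L\in(1,\infty)$, neither inequality holds for all populations and features with a coefficient smaller than $\gamma$.*

Suppose talent has standard deviation $\sigma$ and reach explains a share $R^2$ of its variance. Then the Cauchy–Schwarz inequality gives $\gamma S\le\frac{\gamma}{2}\sigma\sqrt{1-R^2}$.

### 4.4 The Effect of the Returns to Investment ($b$) and the Power of the Secret Features ($\gamma$)

With diminishing returns, the firm may want to offer a cheap, uncertain route alongside an expensive, certain one. A transparent firm cannot credibly randomize over a profitable pool. Secret features can make such rationing credible, so they can have value even when $S=0$.

To measure this value, let $\mathrm{PoT}(b,L)$ be the supremum of $\Pi_O/\Pi_T$. It is taken over populations that satisfy Assumptions 1 and 2 with $S=0$ and $\Pi_T>0$, over features with bound $L$, and over monotone equilibria. Define

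$$\Phi_b(\gamma)=\sup_{z>0,\ 0\le\omega\le\gamma}\left\{\omega+\frac{b((1-\omega)z)}{b(z)}\right\}\in[1,\,1+\gamma].$$

**Theorem 2.** *Under Assumptions 1 and 2 with $S=0$, every monotone opaque equilibrium satisfies $\Pi_O\le\Phi_b(\gamma)\,\Pi_T$. Moreover:*

*(a) For every $b$, $\ \mathrm{PoT}(b,\infty)=\lim_{L\to\infty}\mathrm{PoT}(b,L)=\Phi_b(1)$.*

*(b) For every $L$, $\ \max_b\mathrm{PoT}(b,L)=2-1/L$. The maximum is attained by $b(x)=\log(1+x)$ and by every bounded $b$.*

The formula expresses a trade-off. To collect a share $\omega$ of the value of middling applicants, the firm must open a route that strong applicants can also take. The investment that it can demand of them then falls from $z$ to at most $(1-\omega)z$.

**Corollary 1.** *$\mathrm{PoT}(b,\infty)=1$ if and only if $b(x)/x$ is nondecreasing. For $b(x)=x^a$ with $0<a<1$,*

$$\mathrm{PoT}(b,\infty)=1+(1-a)\,a^{a/(1-a)}.$$

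The gain from secrecy vanishes as the features become weak. The loss need not, because the firm cannot refrain from using them.

**Theorem 3.** *Let $b(x)=x$. For every $L\in(1,\infty)$ and $\varepsilon>0$, there are a population satisfying Assumptions 1 and 2 with $S=0$, and a binary feature with bound $L$, such that opaque equilibria exist and all of them satisfy $\Pi_O<\varepsilon\,\Pi_T$.*

### 4.5 Arbitrary Algorithms and Many Causal Features

We now drop monotonicity and let $f>0$ depend on the whole type and on the investment. The number $L$ bounds likelihood ratios across types at each investment.

We also consider a *general model*, in which Assumptions 1 and 2 are not imposed. Types $t$ come from any standard probability space and have bounded talent $q(t)$. Each agent chooses from a finite set of causal profiles, such as vectors of credentials. Profile $x$ costs $c(t,x)\ge0$ and makes the agent worth $q(t)+b(x)$. The functions $c$ and $b$ are arbitrary, except that a null profile $o$ has $c(t,o)=b(o)=0$. A *pass list* is a published rule that hires exactly the profiles in a given set.

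For $y>0$, let $N_y$ be the set of types with $c(t,x)\le1$ for some $x$ with $b(x)\ge y$. The misclassification loss from requiring productivity gain $y$ is

$$e(y)=\mathbb E[(q+y)^-;N_y]+\mathbb E[(q+y)^+;N_y^c].$$

We use the convention $\infty\cdot0=0$.

**Theorem 4.** *Consider any opaque equilibrium, monotone or not.*

*(a) With the investments and populations of Section 3, $\ \Pi_O\le(2-1/L)\,\Pi_T+LS$.*

*(b) In the general model, for every $y>0$ there are a pass list and best responses to it whose payoff $\Pi'$ satisfies*

$$\Pi_O\le2\Pi'+(L+1)\,e(y).$$

*They form a transparent equilibrium if $e(y)=0$, $\mathbb E[q]\le0$, and $q(t)>q(t')$ implies $c(t,\cdot)\le c(t',\cdot)$.*

### 4.6 Welfare

A high standard may enrich the firm at the agents' expense, so we also compare total surplus. This is the firm's payoff plus the agents' utility. Let $\Sigma_O$ be its value in an opaque equilibrium and $\Sigma_T$ its supremum over transparent equilibria.

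**Proposition 1.** *In the model of Section 3, let $b(x)=\beta x$ and suppose $\beta\ge1/k$ almost surely. Then every monotone opaque equilibrium satisfies $\Sigma_O\le\Sigma_T+S$. The conclusion can fail without the condition $\beta\ge1/k$.*

The condition says that a hired agent's investment produces at least what it costs.

## 5 Conclusion

### 5.1 Summary of Results

Under our assumptions, a monotone secret algorithm has two sources of value. It can detect talent that investment costs do not reveal, which adds at most $\gamma S$ to the best binding published rule. It can also make rationing credible. When cost determines talent, this second source requires decreasing returns to scale somewhere, and it multiplies the payoff by at most $2-1/L$.

### 5.2 Implications for Managers

High predictive accuracy does not by itself justify secrecy. Managers should ask how much talent varies among applicants with the same cost of investing, and whether the causal requirement can be set finely. If that variation is small and returns are linear, a well-chosen published standard gives up little and may gain a great deal.

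### 5.3 Implications for Public Policy

The bounds limit the loss that a firm in such a market can attribute to gaming after disclosure. Making published rules binding can help the firm, since the additive bound then holds for every returns function. Where investment is mostly wasteful, disclosure can still reduce total surplus.

### 5.4 Future Research Directions

We have determined $\mathrm{PoT}(b,L)$ exactly after maximizing over either argument, but not for every pair. We do not claim that the error coefficients in Theorem 4 are sharp. Our results also assume a fixed wage, no limit on hiring, and agents who do not know their own secret features.

## References

Akyol, E., C. Langbort and T. Başar (2016). Price of transparency in strategic machine learning. arXiv:1610.08210.

Björkegren, D., J. Blumenstock and S. Knight (2020). Manipulation-proof machine learning. arXiv:2004.03865.

Cohen, L., S. Sharifi-Malvajerdi, K. Stangl, A. Vakilian and J. Ziani (2024). Bayesian strategic classification. arXiv:2402.08758.

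Crémer, J. (1995). Arm's length relationships. *Quarterly Journal of Economics* 110.

Daley, B. and B. Green (2014). Market signaling with grades. *Journal of Economic Theory* 151.

Dütting, P., Y. Li, I. Talgam-Cohen and J. Wu (2026). Transparency in team contracts. arXiv:2611.07494.

Frankel, A. and N. Kartik (2019). Muddled information. *Journal of Political Economy* 127.

Ghalme, G., V. Nair, I. Eilat, I. Talgam-Cohen and N. Rosenfeld (2021). Strategic classification in the dark. *ICML*.

Haghpanah, N. and J. Hartline (2021). When is pure bundling optimal? *Review of Economic Studies* 88.

Hardt, M., N. Megiddo, C. Papadimitriou and M. Wootters (2016). Strategic classification. *ITCS*.

Myerson, R. (1981). Optimal auction design. *Mathematics of Operations Research* 6.

Qian, P. and S. H. Yu (2026). Screening AI-equipped applicants. arXiv:2610.34508.

Riley, J. and R. Zeckhauser (1983). Optimal selling strategies: When to haggle, when to hold firm. *Quarterly Journal of Economics* 98.

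Roughgarden, T. (2003). The price of anarchy is independent of the network topology. *Journal of Computer and System Sciences* 67.

Si, S. and Y. Zhou (2026). Pitfall of precision in noisy signaling. arXiv:2605.13039.

Spence, M. (1973). Job market signaling. *Quarterly Journal of Economics* 87.

Wang, Q., Y. Huang, S. Jasin and P. V. Singh (2020). Algorithmic transparency with strategic users. arXiv:2008.09283.

Weiss, A. (1983). A sorting-cum-learning model of education. *Journal of Political Economy* 91.

Weksler, R. and B. Zik (2022). Informative tests in signaling environments. *Theoretical Economics* 17.

Yang, F. (2021). Costly multidimensional screening. arXiv:2109.00487.

## A Mathematical Appendix

Statements about agents hold almost surely. In examples with two talent levels, $f$ is extended to $J$ by linear interpolation. Masses are left unnormalized when only a payoff ratio matters.

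### A.1 Proof of Lemma 1

Let $g(x,s)=\mathbb E[(q+b(x))f(s\mid q)\mid X=x]$. For almost every $(x,s)$, the firm hires if $g>0$ and rejects if $g<0$.

Let $s'\ge s$ coordinatewise. The ratio $\ell(q)=f(s'\mid q)/f(s\mid q)$ is positive and nondecreasing. If $q_0$ is the point of $J$ nearest to $-b(x)$, then $(q+b(x))(\ell(q)-\ell(q_0))\ge0$ on $J$. Multiplying by $f(s\mid q)$ and taking conditional expectations gives $g(x,s')\ge\ell(q_0)g(x,s)$.

The sign of $g$ is therefore nondecreasing in $s$. By the tie-breaking condition, $p(x,\cdot)$ agrees almost everywhere with a nondecreasing function. The features are conditionally independent and each increases stochastically with $q$, so $r(x,\cdot)$ is nonincreasing.

On the exceptional null set of investments, set $p=0$. This changes no payoff and makes no deviation more attractive. ∎

### A.2 Proof of Lemma 2

**(a)** Otherwise the firm would gain by hiring everyone at the investments where $\mathbb E[Vr\mid X]>0$.

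**(b)** Off $A$ we have $0<r\le\bar r\le1$ and $r\ge\bar r/L$, which give the bounds on $w$. Also, off $A$,

$$\mathbb E[V(1-r-w)\mid X]=(1/\bar r-1)\,\mathbb E[Vr\mid X]\le0 .$$

On $A$ we have $1-r=w=1$.

**(c)** We first show that

$$\mathbb E[q-m;\,A]\le0. \tag{3}$$

Assume $\Pr(A)>0$, since otherwise (3) is trivial. Let $D$ be the set of types for which $x^*$ is optimal, and define the nondecreasing function

$$a(k)=\sup\{q':(k',q')\in D\text{ for some }k'\le k\},$$

with $a(k)=\min J$ if the set is empty. Agents in $A$ have $q\le a(k)$.

Suppose $(k,q)$ chooses a non-automatic $x$. No $(k',q')\in D$ can have $k'<k$ and $q'\ge q$, because then

$$x^*\le x+k'r(x,q')\le x+k'r(x,q)<x+k\,r(x,q)\le x^*.$$

Hence agents outside $A$ have $q\ge a(k-)$.

At a continuity point $k$ of $a$, it follows that $\mathbf 1_A=1$ when $q<a(k)$ and $\mathbf 1_A=0$ when $q>a(k)$. Therefore

$$\mathbb E[(q-m)\mathbf 1_A\mid k]=\mathbb E\big[(q-a(k))(\mathbf 1_A-\Pr(A\mid k))\mid k\big]\le0 .$$

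There are countably many discontinuity points. Each either has probability zero or is an atom, where $q=m(k)$ by Assumption 2. This proves (3).

Finally, write $w=(1-\gamma)\mathbf 1_A+w'$. By (b), $0\le w'\le\gamma$. Thus $\mathbb E[(q-m)w]\le\mathbb E[(q-m)w']\le\gamma S$. ∎

### A.3 Proof of Lemma 3

Under the standard $z$, agents with $k>z$ invest $z$ and agents with $k<z$ invest nothing. Agents with $k=z$ are indifferent. The payoff is $\Pi(z)$ if they all invest and $\Pi(z+)$ if none do.

In either case the rejected agents form a lower interval in $k$. Their total value is nonpositive, because $m$ is nondecreasing and $\mathbb E[m]\le0$. So *any standard with a nonnegative payoff is an equilibrium*.

The function $\Pi$ is left-continuous, has right limits, and vanishes above $\bar k$. A bounded monotone maximizing sequence shows that $\Pi_T\ge0$ equals $\Pi(z)$ or $\Pi(z+)$ for some $z$. Hence a standard attains $\Pi_T$ in equilibrium.

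For (2), the set $\{k\ge z:m(k)+b(z)>0\}$ is either empty or an upper interval with endpoint $z'\ge z$. The left side of (2) is then zero, or at most $\Pi(z')$ or $\Pi(z'+)$.

A transparent equilibrium is a monotone opaque equilibrium with $L=1$, so $w=\mathbf 1_A$. By Lemma 2 its payoff is at most $\mathbb E[m+b(X);A]$. Agents in $A$ have $X=x^*\le k$, so (2) bounds this by $\Pi_T$. ∎

### A.4 Proof of Theorem 1

Fix a monotone rule and a value of $u$. The hiring probability $P(k,x)=1-r(x,Q(k,u))$ is nondecreasing in $k$. Call $(k,x)$ an *optimal pair* if $k\le\bar k$ and $x$ maximizes $kP(k,x)-x$. For any set $\Omega$ of optimal pairs, define

$$G(k)=\sup\{P(k',x'):(k',x')\in\Omega,\ k'\le k\},\qquad \xi(k)=kG(k)-\int_0^kG(z)\,dz,$$

with $\sup\emptyset=0$. For $\theta\in[0,1)$, let $z_\theta$ be the infimum of $I_\theta=\{k:G(k)>\theta\}$. By Fubini's theorem,

$$\xi(k)=\int_0^{G(k)}z_\theta\,d\theta . \tag{4}$$

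In particular, $\xi$ is nondecreasing. Note that $z_\theta\le k$ for $\theta<G(k)$, and $z_\theta\ge k$ for $\theta\ge G(k)$.

**Lemma 4.** *Every $(k,x)\in\Omega$ satisfies $x\le kP(k,x)-\int_0^kG\le\xi(k)$.*

*Proof.* Let $U(k)=\sup_x\{kP(k,x)-x\}\ge0$. If $(k',x')\in\Omega$ and $k''\ge k'$, then imitation gives

$$U(k'')\ge U(k')+(k''-k')P(k',x').$$

Take finitely many pairs $(k_i,x_i)\in\Omega$ with $k_i\le k$, ordered by reach. Discard those whose hiring probability is below that of an earlier pair. Summing the inequality along the remaining chain, ending at $k$, gives

$$U(k)\ge\int_0^k\max_i\big[P(k_i,x_i)\mathbf 1\{z\ge k_i\}\big]\,dz .$$

Countably many pairs determine $G$ at all rationals in $(0,k)$, and hence at all its continuity points there. Monotone convergence gives $U(k)\ge\int_0^kG$, which is the first inequality. The second follows from $P(k,x)\le G(k)$. ∎

**Upper bounds.** Lemma 2 gives

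$$\Pi_O\le\mathbb E\big[(m+b(X))^+(1-r)\big]+\gamma S. \tag{5}$$

Fix $u$, and let $\Omega$ consist of the optimal pairs with $m(k)+b(x)>0$. If $G(k)>0$, then some $(k',x')\in\Omega$ has $k'\le k$. Lemma 4 then gives $m(k)+b(\xi(k))\ge m(k')+b(x')>0$. Thus every optimal pair, whether in $\Omega$ or not, satisfies

$$(m(k)+b(x))^+P(k,x)\le G(k)\big(m(k)+b(\xi(k))\big).$$

Since $k$ is independent of $u$, the expectation in (5) conditional on $u$ is at most

$$H=\mathbb E_k\big[G(k)\big(m(k)+b(\xi(k))\big)\big].$$

It suffices to show that $H\le\Pi_C$, and that $H\le\Pi_T$ when $b$ is convex.

Consider the published rule $\hat p(x)=\sup\{G(k'):\xi(k')\le x\}$. By (4),

$$kG(k')-\xi(k')=\int_0^{G(k')}(k-z_\theta)\,d\theta .$$

This is maximized at $k'=k$, where it is nonnegative. Hence $k\hat p(x)-x\le kG(k)-\xi(k)$ for all $x$. Since $\hat p(\xi(k))\ge G(k)$, the investment $\xi(k)$ is a best response and is accepted with probability exactly $G(k)$. The firm's payoff is $H$, so $H\le\Pi_C$.

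If $b$ is convex and $G(k)>0$, monotonicity of $b$ and Jensen's inequality give

$$G(k)\,b(\xi(k))\le G(k)\,b\big(\xi(k)/G(k)\big)\le\int_0^{G(k)}b(z_\theta)\,d\theta .$$

Therefore $H\le\int_0^1\mathbb E[m+b(z_\theta);\,k\in I_\theta]\,d\theta$, where an empty $I_\theta$ contributes zero. By (2), $H\le\Pi_T$.

**Sharpness.** Let $\lambda=L/(L+1)$ and $0<\epsilon\le\min\{1,L-1\}$. Let $k$ be uniform on $[1,1+\epsilon]$. Independently, let $q=\pm M-b(2)$ with equal probabilities. Then $m=-b(2)$, so $\Pi_C=\Pi_T=0$, and $S=M/2$. A binary feature equals $1$ with probability $\lambda$ for high talent and $1-\lambda$ for low talent.

Fix $\phi\in(1/L,1)$ and put $x_1=(1-\lambda)(1+\epsilon(1-\phi))$. The firm hires exactly when $x=x_1$ and $s=1$. All high-talent agents then invest $x_1$, as does a fraction $\phi$ of low-talent agents. The rest invest nothing and are unprofitable.

As $M\to\infty$, the total values at $(x_1,0)$ and $(x_1,1)$ are, respectively,

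$$\tfrac M2\big(1-\lambda-\lambda\phi\big)+O(1)<0\qquad\text{and}\qquad\tfrac M2\big(\lambda-(1-\lambda)\phi\big)+O(1)>0 .$$

So this is a monotone equilibrium for large $M$, and $\Pi_O/S\to\lambda-(1-\lambda)\phi$. As $\phi\downarrow1/L$, this limit tends to $(2\lambda-1)/\lambda=\gamma$. ∎

### A.5 Proof of Theorem 2 and Corollary 1

Define the break-even standard $z_0=\sup\{z\in(0,\bar k]:m(z)+b(z)\le0\}$, with $z_0=0$ if the set is empty. By monotonicity of $m$ and continuity of $b$, the quantity $m(k)+b(z_0)$ is nonpositive for $k<z_0$ and nonnegative for $z_0<k\le\bar k$. Hence (2) gives

$$\mathbb E[(m+b(z_0))^+]\le\Pi_T. \tag{6}$$

These facts hold for any $S$. Now let $S=0$, so that $q=m(k)$.

**Step 1: investments above $z_0$ are automatic.** If $X>z_0$, then $k>z_0$ and $V>0$, so Lemma 2(a) forces $r=0$. If $X\le z_0$ almost surely, then $\Pi_O\le\Pi_T$ by (6). We may therefore assume that $\Pr(A)>0$ and $x^*>z_0$. Every agent then has $X\le x^*$. Let

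$$z=\inf\{k:x^*\text{ is optimal for type }(k,m(k))\}\ \ge x^*.$$

**Step 2: agents with $k<z$ have $w\le1-x^*/z$.** Such an agent is outside $A$, and by (1),

$$X+kr\le x^*,\qquad X+kr\le k .$$

In particular, $X<x^*$. Adding the two inequalities with weights $1-r$ and $r$ gives $X\le(1-r)x^*$, that is, $r\le(x^*-X)/x^*$. Agents of reach at least $z$ who make the same investment are rejected no more often, by monotonicity. Hence

$$\bar r\le(x^*-X)/x^*\quad\text{on }\{k<z\}.$$

Next take $k_n\to z$ such that $x^*$ is optimal for $(k_n,m(k_n))$. Since $k_n\ge z>k$, we have $x^*\le X+k_n\,r(X,m(k_n))\le X+k_nr$. In the limit, $r\ge(x^*-X)/z$. Therefore $r/\bar r\ge x^*/z$, as claimed.

**Step 3: comparison with two standards.** Put $\omega=\min\{\gamma,1-x^*/z\}$ and $\rho=b(x^*)/b(z)\le1$. Since $x^*\le(1-\omega)z$, we have $\omega+\rho\le\Phi_b(\gamma)$. Define the nonnegative quantities

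$$B_1=\mathbb E[(m+b(z_0))^+;k<z],\qquad B_2=\mathbb E[m+b(z_0);k\ge z],$$

$$B_3=(b(z)-b(z_0))\Pr(k\ge z).$$

By (6), $B_1+B_2\le\Pi_T$. Also, $B_2+B_3=\Pi(z)\le\Pi_T$.

On $\{k<z\}$, Steps 1 and 2 and Lemma 2(b) give $Vw\le\omega(m+b(z_0))^+$. On $\{k\ge z\}$,

$$Vw\le m+b(x^*)\le m+b(z_0)+\rho\,(b(z)-b(z_0)).$$

Consequently,

$$\Pi_O\le\omega B_1+B_2+\rho B_3\le B_2+(\omega+\rho)(\Pi_T-B_2)\le\Phi_b(\gamma)\,\Pi_T,$$

where the last step uses $\Phi_b(\gamma)\ge1$ and $0\le B_2\le\Pi_T$.

**Step 4: matching examples.** Fix $L\in(1,\infty)$, $z>0$, $\delta>0$ and $0<\pi\le L/(L+1)$. For small $\eta>0$, take the following population and binary feature.

| Group | $k$ | $q$ | Mass | $\Pr(s=1)$ |
|---|---|---|---|---|
| Low | $\eta$ | $-1$ | $N$ | $\pi/L$ |
| Middle | $2\eta$ | $\delta$ | $M=b(z)/\delta$ | $\pi$ |
| Top | $z$ | $\delta$ | $1$ | $\pi$ |

The restriction on $\pi$ makes all likelihood ratios at most $L$. Put $x_1=\eta\pi/L$ and $x^*=x_1+(1-\pi)z$. The firm hires everyone at $x^*$, hires at $x_1$ when $s=1$, and rejects otherwise.

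For small $\eta$, criterion (1) shows that both $0$ and $x_1$ are optimal for low agents, $x_1$ is optimal for middle agents, and both $x_1$ and $x^*$ are optimal for top agents. Let top agents choose $x^*$. Let a mass $n$ of low agents choose $x_1$, where

$$n(1-\pi/L)(1-b(x_1))=M(1-\pi)(\delta+b(x_1)).$$

Choose $N\ge n$ large enough for Assumption 1. The firm is indifferent at $(x_1,0)$, and its decisions at $0$ and $x^*$ are optimal. The total value at $(x_1,1)$ is

$$\omega_\pi\,M(\delta+b(x_1))>0,\qquad\text{where }\ \omega_\pi=\frac{\gamma\pi}{1-\pi/L}.$$

So this is a monotone equilibrium. In this population,

$$\Pi_T=\max\{(M+1)(\delta+b(2\eta)),\ \delta+b(z)\}.$$

Letting $\eta\to0$ and then $\delta\to0$ gives

$$\mathrm{PoT}(b,L)\ge\omega_\pi+\frac{b((1-\pi)z)}{b(z)} .$$

For fixed $\pi\in(0,1)$, we have $\omega_\pi\to\pi$ as $L\to\infty$. Taking the supremum over $\pi$ and $z$ proves (a).

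For $\pi=L/(L+1)$ we have $\omega_\pi=\gamma$. If $b$ is bounded or logarithmic, the second term tends to $1$ as $z\to\infty$. This proves (b) for $1<L<\infty$. The case $L=1$ follows from Lemma 3, and the case $L=\infty$ from (a).

**Corollary 1.** We have $\Phi_b(1)=1$ if and only if $b(tz)\le t\,b(z)$ for all $t\in[0,1]$ and $z>0$. This says that $b(x)/x$ is nondecreasing. For $b(x)=x^a$, the function $1-t+t^a$ is maximized at $t=a^{1/(1-a)}$, which gives the formula. ∎

### A.6 Proof of Theorem 3

Choose $0<\delta<\min\{\varepsilon,1/(L+1)\}$, $\ 0<\mu<(L-1)\delta$ and $K>1$. Take the following population and binary feature.

| Group | $k$ | $q$ | Mass | $\Pr(s=0)$ |
|---|---|---|---|---|
| Low | $1/2$ | $-1$ | $1+\mu$ | $L\delta$ |
| Middle | $1$ | $1$ | $1$ | $\delta$ |
| Top | $K$ | $1$ | $\mu$ | $\delta$ |

Mean talent is zero and all likelihood ratios are at most $L$. The standard $3/4$ separates the two talent levels, so it is an opaque equilibrium.

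In any equilibrium, low and middle agents invest at most $1$. The agents with $X\le1$ and $s=1$ therefore have total value at least

$$(1-\delta)-(1+\mu)(1-L\delta)\ge(L-1)\delta-\mu>0 .$$

Hence $p(x,1)=1$ for some $x\le1$. By (1), top agents invest at most $1+K\delta$. Low agents are unprofitable at every investment they make, so

$$\Pi_O\le2+\mu(2+K\delta),\qquad\text{whereas}\qquad\Pi_T\ge\Pi(K)=\mu(1+K).$$

The ratio of these bounds tends to $\delta<\varepsilon$ as $K\to\infty$. ∎

### A.7 Proof of Theorem 4

Parts (a) and (b) of Lemma 2 use only the firm's optimality, positivity of $f$ and the bound $L$. They therefore hold in both models.

Off $A$, Lemma 2(a) and $\bar r/L\le r\le\bar r$ give $\mathbb E[V^+\mid X]\le L\,\mathbb E[V^-\mid X]$. This is also valid for $L=\infty$: since $r>0$, if $\mathbb E[V^-\mid X]=0$ then Lemma 2(a) forces $\mathbb E[V^+\mid X]=0$. By Lemma 2(b), off $A$,

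$$\mathbb E[V(1-r)\mid X]\le\gamma\,\mathbb E[V^+\mid X]\le(L-1)\,\mathbb E[V^-\mid X]. \tag{7}$$

**(a)** Divide the agents into three groups.

1. By (2), the agents in $A$ contribute at most $\Pi_T+\mathbb E[(q-m)^+;A]$.
2. By (6) and (7), those outside $A$ with $X\le z_0$ contribute at most $\gamma\Pi_T+\mathbb E[(q-m)^+;A^c]$.
3. Those outside $A$ with $X>z_0$ have $m+b(X)\ge0$, so $V^-\le(q-m)^-$. Since $\mathbb E[(q-m)^-]=S$, they contribute at most $(L-1)S$ by (7).

The sum is $(1+\gamma)\Pi_T+LS$.

**(b)** Let list 1 contain all profiles with $b(x)\ge y$. Let list 2 contain the automatic profiles among them. Facing either list, an agent takes a cheapest listed profile if it costs at most $1$, and takes $o$ otherwise.

An agent who chose a profile from list 2 in the opaque equilibrium chose a cheapest one and could afford it. Let this agent keep that choice under list 2. Denote the payoffs from the two lists by $\Pi_1$ and $\Pi_2$.

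Divide the agents according to their opaque choices.

1. Those with $b(X)<y$ contribute at most $\mathbb E[(q+y)^+]=\mathbb E[q+y;N_y]+e(y)\le\Pi_1+e(y)$.
2. Those outside $A$ with $b(X)\ge y$ belong to $N_y$ and have $V^-\le(q+y)^-$. By (7), they contribute at most $(L-1)e(y)$.
3. Those in $A$ with $b(X)\ge y$ contribute the same amount under list 2. Any further agents whom list 2 attracts belong to $N_y$ and have total value at least $-e(y)$. So this group contributes at most $\Pi_2+e(y)$.

Adding these bounds and taking $\Pi'=\max\{\Pi_1,\Pi_2\}$ proves the inequality.

If $e(y)=0$, every agent hired under either list has nonnegative value. If costs also fall with talent, no rejected agent is more talented than any hired agent. Given $\mathbb E[q]\le0$, the agents at $o$ then have nonpositive total value. Each list is therefore a best response for the firm. ∎

### A.8 Proof of Proposition 1

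Define $h(k,P,x)=P(m(k)+1)+(\beta-1/k)x$. Since $\beta X(1-r)\le\beta X$ and $\mathbb E[(q-m)(1-r)]\le S$,

$$\Sigma_O\le\mathbb E[h(k,1-r,X)]+S .$$

Fix $u$ and use the construction in Section A.4. Let $\Omega$ consist of the optimal pairs with $k\ge1/\beta$ and $h(k,P(k,x),x)>0$. For such a pair, Lemma 4 gives

$$0<h(k,P(k,x),x)\le P(k,x)\,(m(k)+\beta k)-(\beta-1/k)\int_0^kG .$$

Hence $m(k)+\beta k>0$. Replacing $P(k,x)$ by $G(k)$ on the right shows that $h(k,P(k,x),x)\le h(k,G(k),\xi(k))$.

Let $k''\le k$ both lie in $I_\theta$. Some pair in $\Omega$ has reach at most $k''$, so $m(k)+\beta k''>0$. Letting $k''\to z_\theta$ gives $m(k)+\beta z_\theta\ge0$ on $I_\theta$. By Section A.3, the standard $z_\theta$ with entrants $I_\theta$ is a transparent equilibrium.

By (4),

$$h(k,G(k),\xi(k))=\int_0^{G(k)}\big[m(k)+\beta z_\theta+1-z_\theta/k\big]\,d\theta\ge0 .$$

This quantity therefore also bounds $h$ at the optimal pairs outside $\Omega$ with $k\ge1/\beta$. Its expectation over $k$ is the average over $\theta$ of the total surplus of these equilibria, with an empty $I_\theta$ contributing zero. It is thus at most $\Sigma_T$. Averaging over $u$ proves the inequality.

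To see that the conclusion can fail, let $\beta<1$. Take equal masses of types $(k,q)=(1,1)$ and $(1-\epsilon,-3)$, so that $S=0$. With a binary feature of accuracy $\lambda>3/4$, it is an opaque equilibrium for nobody to invest and for the firm to hire exactly when $x=0$ and $s=1$. Total surplus is $2\lambda-1$.

In a transparent equilibrium, low-talent agents get zero utility. Otherwise they would all be hired with positive probability, although any group containing all of them has negative total value. Hence $p(x)\le x/(1-\epsilon)$ for all $x$, and high-talent agents get at most $\epsilon$. Therefore $\Sigma_T\le(1+\beta+\epsilon)/2$, which is below $2\lambda-1$ when $\epsilon$ is small and $\lambda$ is close to $1$. ∎
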